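# Flows with unit path capacities: factor 2 in acyclic networks and a cube-root threshold in general

Claude

*Autonomous unpublished manuscript*

**Abstract** The integral maximum one-flow problem asks for as many pairwise distinct simple $s$-$t$-paths as the integral arc capacities of a digraph with $m$ arcs admit. Martens and Skutella (2009) introduced the problem and stated a randomized $O(\log m)$-approximation algorithm as their main result. We give a deterministic 2-approximation algorithm for acyclic networks. In arbitrary networks the same algorithm reaches half the optimum value with pairwise distinct $s$-$t$-walks.

For simple paths in networks with cycles, the logarithmic guarantee turns out not to hold. We construct networks with integrality gap $\Omega((m/\log m)^{1/3})$ and show that approximation within $m^{1/3-\epsilon}$ is NP-hard for every $\epsilon>0$. The exponent is tight: we give a deterministic $O((m\log m)^{1/3})$-approximation algorithm for arbitrary networks. All algorithms run in time polynomial in input plus output size.

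**Keywords** Network flows · Approximation algorithms · Integrality gap · Disjoint paths

## 1 Introduction

**Problem definition and notation** Integral arc capacities guarantee an integral maximum $s$-$t$-flow (Ford and Fulkerson 1956). This property is lost once each path may carry at most one unit of flow. We study how much value must then be given up to obtain an integral solution.

Let $D=(V,A)$ be a digraph with $n$ nodes, none of them isolated, and $m$ arcs. Each arc $a$ has a positive integral capacity $u(a)$. We are given a source $s$ and a sink $t\ne s$ that is reachable from $s$. A *path* is always simple and directed, whereas a *walk* may repeat nodes and arcs. Let $\mathcal P$ be the set of $s$-$t$-paths. The *maximum one-flow problem* (*max-1FP*) is the linear program

$$
\begin{aligned}
\max\quad & \sum_{P\in\mathcal P}x_P\\
\text{s.t.}\quad & x(a):=\sum_{P\ni a}x_P\le u(a) && \forall a\in A,\\
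& 0\le x_P\le 1 && \forall P\in\mathcal P .
\end{aligned}
$$

Its feasible solutions are called *one-flows* and are represented by listing the paths in their support. An *integral* one-flow is thus a set of distinct paths that respects the capacities. We write $F^*$ and $\mathrm{OPT}$ for the fractional and the integral optimum, and call $F^*/\mathrm{OPT}$ the *integrality gap*. Since $\mathrm{OPT}$ can be exponential in $m$, running times are measured in input plus output size.

The *load* that a family of walks puts on an arc is the total number of times the arc is traversed. Logarithms are to base 2.

**Related results from the literature** The max-1FP is due to Martens and Skutella (2009); see also Martens (2007). They show that the integral problem is APX-hard, and strongly NP-hard even in acyclic networks. They give an acyclic instance with integrality gap $11/10$ and, building on Plotkin et al. (1995), an FPTAS for the fractional problem. For the integral problem they obtain constant ratios if all capacities are $\Omega(\log m)$ or if $F^*\ge cm$ for a constant $c>1$. Their result on multicommodity one-flows includes a randomized $O(\sqrt m)$-approximation algorithm for all instances.

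Their main result, Theorem 5.6, states a randomized $O(\log m)$-approximation algorithm for arbitrary networks, from which they infer an $O(\log m)$ bound on the integrality gap. We know of no later improvement.

We use several ideas from work on disjoint paths. Fortune et al. (1980) prove that the directed two disjoint paths problem is NP-complete, using *switches* that make two routes mutually exclusive. Garg et al. (1997) obtain large integrality gaps from grids of pairwise crossing paths. Guruswami et al. (1999) combine the two constructions to show that directed edge-disjoint paths are hard to approximate within $m^{1/2-\epsilon}$. Chekuri et al. (2015) prove a logarithmic flow-cut gap for *triangle-cast* demands, in which sources and sinks are ordered and flow may only be sent forward.

**Contribution of this paper** In Sect. 2 we replace the randomized ratio $O(\log m)$ by the deterministic ratio 2 in acyclic networks, and bound the integrality gap there by 2. Like Martens and Skutella, we reduce to an ordinary maximum flow in a network with two layers. Our first layer, however, is a tree of prefixes of the fractional solution. The place where a unit of flow leaves this tree distinguishes it from all other units.

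The restriction to acyclic networks cannot be dropped. In the presence of cycles, the rounding step of Martens and Skutella yields distinct walks that need not be paths. If walks are accepted as output, our factor 2 holds in every network. If they are not, Sect. 3 shows that the integrality gap can be $\Omega((m/\log m)^{1/3})$ and that approximation within $m^{1/3-\epsilon}$ is NP-hard. Thus the $O(\log m)$ bound on the gap is false for general digraphs, and so is their Theorem 5.6 unless $\mathrm{NP}=\mathrm{RP}$. The proof simulates $K$ commodities by a single one while creating only $O(K\log K)$ unwanted paths.

This leaves $O(\sqrt m)$ as the best earlier guarantee for arbitrary networks. In Sect. 4 we improve it to a deterministic $O((m\log m)^{1/3})$. The approximation threshold and the worst-case integrality gap in general digraphs are therefore both $m^{1/3\pm o(1)}$.

## 2 Approximating the integral max-1FP in acyclic networks

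Our algorithms start from a fractional solution, which is supplied by the following deterministic FPTAS.

**Theorem 2.1** (Martens and Skutella 2009, Theorem 4.1) *Given $\epsilon>0$, a one-flow of value at least $(1-\epsilon)F^*$ can be computed in time polynomial in the input size, $1/\epsilon$, and $F^*$.*

A first run with $\epsilon=1/2$ gives a value $F_0\ge F^*/2$. A second run with $\epsilon=1/(4F_0)$ gives a one-flow of value

$$F\ge F^*-\tfrac12 . \tag{1}$$

All our rounding procedures are deterministic and polynomial in the size of the network and of the given one-flow. They return $\Omega(F^*/m)$ paths or walks, so the overall running time is polynomial in input plus output size.

Let $x$ be a one-flow of value $F$, and fix a threshold $M$ with $1\le M<F$. A *prefix* is an initial segment of a path in the support of $x$; the trivial path $(s)$ is included. The *weight* $\mu(Q)$ of a prefix $Q$ is the sum of $x_P$ over all $P$ that begin with $Q$. We call $Q$ *heavy* if $\mu(Q)>M$. Initial segments of heavy prefixes are heavy, so the heavy prefixes form a tree with root $(s)$. No heavy prefix ends in $t$, because $x_P\le1\le M$.

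We write $Qa$ for $Q$ followed by the arc $a$. A prefix $Qa$ is an *exit*, *attached to* $Q$, if $Q$ is heavy and $Qa$ is not. The following is immediate.

**Observation 2.2** *Each path in the support of $x$ begins with exactly one exit. No exit is an initial segment of another, so walks that begin with different exits are distinct.*

**Lemma 2.3** *Given a one-flow $x$ of value $F$ in an arbitrary network, one can compute $\lceil F/2\rceil$ pairwise distinct $s$-$t$-walks that put load at most $u(a)$ on every arc $a$. Each walk is the concatenation of two paths.*

*Proof* If $F\le1$, a single $s$-$t$-path suffices. Otherwise let $M=1$. For $a\in A$, let $\mathcal Q_a$ be the set of heavy prefixes with last arc $a$, and define

$$
r(a):=u(a)-\sum_{Q\in\mathcal Q_a}\lfloor\mu(Q)\rfloor\ \ge\ x(a)-\sum_{Q\in\mathcal Q_a}\mu(Q). \tag{2}
$$

The right-hand side is the total flow on those paths that use $a$ after their longest heavy prefix. In particular, $r(a)\ge0$.

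We build a network $\bar D$. Its nodes are the heavy prefixes, the nodes of $D$, and a node $n_a$ for each $a\in A$. It has three types of arcs:

1. for each heavy prefix $Qa$, an arc $(Q,Qa)$ of capacity $\lfloor\mu(Qa)\rfloor$;
2. for each exit $Qa$, an arc $(Q,n_a)$ of capacity 1;
3. for each $a=(v,w)\in A$, arcs $(v,n_a)$ and $(n_a,w)$ of capacity $r(a)$.

The source is the prefix $(s)$ and the sink is $t$.

Each path $P$ in the support of $x$ has an image in $\bar D$. The image descends the tree of heavy prefixes, takes the arc of type 2 that belongs to the exit of $P$, and follows the rest of $P$ on arcs of type 3. Send $x_P/2$ units along it. The resulting flow is feasible:

- Arcs of type 1 are not overloaded, since $\mu/2\le\lfloor\mu\rfloor$ for $\mu>1$.
- An arc of type 2 carries at most $1/2$.
- Arcs of type 3 are not overloaded, by (2).

All capacities in $\bar D$ are integral. Hence we can compute an integral flow of value $\lceil F/2\rceil$ and decompose it into unit flows on paths, discarding cycles.

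Map these paths to $s$-$t$-walks in $D$ by reading each arc $(Q,Qa)$ and each arc $(n_a,w)$ as $a$. The load on $a$ is at most $\sum_{Q\in\mathcal Q_a}\lfloor\mu(Q)\rfloor+r(a)=u(a)$. Every path of the decomposition uses exactly one arc of type 2, and its walk consists of the corresponding exit followed by a path to $t$. Arcs of type 2 have capacity 1, so these exits are pairwise different. By Observation 2.2 the walks are distinct. □

**Theorem 2.4** *In acyclic networks, the integral max-1FP has integrality gap at most 2 and a deterministic 2-approximation algorithm whose running time is polynomial in input plus output size. In arbitrary networks, the same algorithm returns at least $\mathrm{OPT}/2$ pairwise distinct $s$-$t$-walks that respect the capacities.*

*Proof* Apply Lemma 2.3 to a one-flow satisfying (1). The integer $2\lceil F/2\rceil$ exceeds $\mathrm{OPT}-1$, so it is at least $\mathrm{OPT}$. In an acyclic network every walk is a path. Applying the lemma to an optimal fractional solution then also gives $\mathrm{OPT}\ge F^*/2$. □

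## 3 Hardness results for networks with cycles

We first locate the step of the earlier proof that is affected by cycles. Martens and Skutella (2009, Sect. 5) compute an integral flow in two copies of the network and then identify the copies. The flow paths are distinct because each contains an arc of small capacity that was given capacity 1. After the identification, however, the two parts of a flow path may meet. Deleting the resulting cycle can delete the distinguishing arc, and many flow paths can collapse to the same $s$-$t$-path. We show that no other rounding method avoids a large loss.

**Theorem 3.1** *For the integral max-1FP in general digraphs, the following holds.*

(i) *There are arbitrarily large networks with integrality gap $\Omega((m/\log m)^{1/3})$.*

(ii) *Let $0<\epsilon<1/3$. Unless $\mathrm P=\mathrm{NP}$, there is no $m^{1/3-\epsilon}$-approximation algorithm with running time polynomial in input plus output size. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized one either.*

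We use a switch in the spirit of Fortune et al. (1980). Since every $s$-$t$-path can contribute to a one-flow, we need a switch for which all such paths can be listed, including the unintended ones.

Let $G$ be a digraph with source $s$ and sink $t$, and let $e_0,e_1$ be distinct arcs. *Switching* $e_0$ and $e_1$ produces the following digraph $G'$. For $c\in\{0,1\}$, subdivide $e_c$ by two new nodes $\alpha_c,\beta_c$, in this order. The first of the three pieces keeps the name $e_c$, so the arcs of $G$ can be regarded as arcs of $G'$. Add a new source $s'$, a new sink $t'$, nodes $w_0,w_1$, and, for $c\in\{0,1\}$, the arcs

$$
(s',w_c),\quad (w_c,\alpha_c),\quad (\alpha_c,s),\quad (t,\beta_c),\quad (\beta_c,w_{1-c}),\quad (w_c,t').
$$

The number of arcs grows by 16. We say that $(s',w_c)$ *blocks* $e_c$.

If a digraph is obtained from $G$ by adding arcs and switching, a *lift* of a path $P$ of $G$ is a source-sink path of the new digraph whose arcs in $G$ are exactly those of $P$.

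**Lemma 3.2** *The $s'$-$t'$-paths of $G'$ are exactly the following:*

(i) *the four paths $s'w_ct'$ and $s'w_c\alpha_c\beta_cw_{1-c}t'$, for $c\in\{0,1\}$, which contain no arc of $G$;*

(ii) *for each $c\in\{0,1\}$ and each $s$-$t$-path $P$ of $G$ with $e_c\notin P$, the lift $s'w_c\alpha_cP\beta_cw_{1-c}t'$. Here $e_{1-c}$ is traversed in subdivided form if it lies on $P$.*

*Proof* The listed sequences are paths. Conversely, consider an $s'$-$t'$-path with second node $w_c$. Unless it is $s'w_ct'$, its third node is $\alpha_c$. It must then enter $t'$ from $w_{1-c}$. The only predecessors of $w_{1-c}$ are $s'$ and $\beta_c$, so the path ends with $\beta_cw_{1-c}t'$.

The successors of $\alpha_c$ are $\beta_c$ and $s$, and the predecessors of $\beta_c$ are $\alpha_c$ and $t$. Thus either the path is listed in (i), or the part strictly between $\alpha_c$ and $\beta_c$ is an $s$-$t$-path $R$. This path avoids $w_0,w_1,\alpha_c,\beta_c$, and it uses no arc entering $s$ or leaving $t$. Hence $R$ can visit $\alpha_{1-c}$ or $\beta_{1-c}$ only by traversing the whole subdivided arc $e_{1-c}$. It therefore corresponds to an $s$-$t$-path of $G$ that avoids $e_c$. □

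A switch removes the paths that contain both $e_0$ and $e_1$, but it doubles those that contain neither. Repeated switching could thus create exponentially many paths. A second switch can be used to undo the doubling.

Call a digraph *two-sided* if exactly two arcs $f_0,f_1$ leave its source. A source-sink path has *side* $c$ if it begins with $f_c$.

**Lemma 3.3** *Let $G$ be two-sided, let $c\in\{0,1\}$, and let $e\notin\{f_0,f_1\}$ be an arc. Two switching operations yield a two-sided digraph $G''$ whose source-sink paths are exactly the following:*

(i) *ten paths that contain no arc of $G$;*

(ii) *one lift of each source-sink path $P$ of $G$ that does not contain both $f_c$ and $e$. This lift has the same side as $P$.*

*The only arcs of $G$ that are subdivided are $f_0$, $f_1$, and $e$.*

*Proof* Obtain $G'$ by switching $f_c$ and $e$. Let $g$ be the arc that blocks $e$, and let $\bar g$ be the arc that blocks $f_c$. Obtain $G''$ from $G'$ by switching $f_{1-c}$ and $g$. Denote the arc that blocks $f_{1-c}$ by $f''_c$, and the arc that blocks $g$ by $f''_{1-c}$. We apply Lemma 3.2 to both steps.

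Suppose $P$ has side $c$. If $e\in P$, then $P$ has no lift in $G'$. Otherwise it has exactly one, which begins with $g$. This lift avoids $f_{1-c}$, so it has exactly one lift in $G''$, and that one begins with $f''_c$.

Suppose $P$ has side $1-c$. It has a lift in $G'$ that begins with $\bar g$, and possibly another that begins with $g$. The latter contains both $g$ and $f_{1-c}$ and has no lift in $G''$. The former contains $f_{1-c}$ but not $g$. It has exactly one lift in $G''$, which begins with $f''_{1-c}$.

It remains to consider the four paths of $G'$ without arcs of $G$. Two of them begin with $g$ and have one lift each. The other two have two lifts each. With the four paths created by the second switch, this makes ten. □

We refer to this construction as *excluding $e$ from side $c$*. It allows a single commodity to simulate many.

**Proposition 3.4** *Let $K\ge2$ be a power of two, and put $N:=10K\log K$. Let $H$ be a digraph with $2K$ distinct nodes $s_1,t_1,\dots,s_K,t_K$. By adding $O(K\log K)$ arcs, one can construct in polynomial time a digraph $G\supseteq H$ whose source-sink paths are exactly the following:*

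(i) *$N$ paths that contain no arc of $H$;*

(ii) *one lift of each $s_i$-$t_i$-path of $H$, for $i=1,\dots,K$.*

*Proof* We proceed along a complete binary tree whose leaves are the indices $1,\dots,K$. For the set $I$ of leaves below a tree node, we construct a digraph $G_I\supseteq H$ with source and sink outside $H$ and with two properties.

(a) The set $E_I$ of arcs that are not in $H$ but have their tail in $H$ has size $|I|$.

(b) The source-sink paths of $G_I$ are $10|I|\log|I|$ paths without arcs of $H$, and one lift of each $s_i$-$t_i$-path of $H$ with $i\in I$.

For $I=\{i\}$, add a source with an arc to $s_i$ and a sink with an arc from $t_i$.

Now let $I$ have children $I_0$ and $I_1$. Form the union of $G_{I_0}$ and $G_{I_1}$ so that they have precisely $H$ in common. Add a new source with an arc $f_c$ to the source of $G_{I_c}$, and a new sink with an arc from the sink of $G_{I_c}$, for $c\in\{0,1\}$. This digraph is two-sided. A path of side $c$ can enter the part of $G_{I_{1-c}}$ outside $H$ only through an arc of $E_{I_{1-c}}$. Hence the paths of side $c$ that avoid $E_{I_{1-c}}$ are exactly the source-sink paths of $G_{I_c}$, extended by one arc at each end.

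For both values of $c$, exclude the arcs of $E_{I_{1-c}}$ from side $c$, one after the other. Let $G_I$ be the result of these $|I|$ steps. No arc of $H$ is subdivided. Since lifts keep their side, each of the paths just described has exactly one lift in $G_I$, and the other paths of the union have none. The ten paths created in a step contain no arc of $H$, $E_{I_0}$, or $E_{I_1}$, so each of them also has exactly one lift in $G_I$. The number of paths without arcs of $H$ is therefore

$$2\cdot10\,\frac{|I|}2\log\frac{|I|}2+10|I|=10|I|\log|I|.$$

This proves (b).

Switching preserves the tail of every arc, and the tail of a new arc is a new node or the previous sink. Thus $E_I=E_{I_0}\cup E_{I_1}$, which proves (a). The construction at $I$ adds $32|I|+4$ arcs, so $G:=G_{\{1,\dots,K\}}$ has $O(K\log K)$ arcs outside $H$. □

We now apply the proposition to many copies of a crossing grid of the kind used by Garg et al. (1997) and Guruswami et al. (1999).

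*Proof of Theorem 3.1* Let $\Gamma$ be a digraph with $h\ge1$ arcs and nodes $p_1,q_1,p_2,q_2$. Call $\Gamma$ *linked* if it contains a $p_1$-$q_1$-path and a $p_2$-$q_2$-path that are arc-disjoint. Deciding this is NP-complete; it follows from the node-disjoint version (Fortune et al. 1980) by splitting nodes.

Let $K$ and $N$ be as in Proposition 3.4. Consider the $K$ line segments $\{(\xi,\,i\xi-i^2):0\le\xi\le2K\}$, for $i=1,\dots,K$. Segments $i$ and $j$ cross at $(i+j,ij)$, so every two segments cross and no three share a point. Cut the segments at the crossings and regard the pieces as arcs directed from left to right. Replace the crossing of segments $i<j$ by a copy of $\Gamma$. Segment $i$ arrives at $p_1$ and continues from $q_1$, while segment $j$ arrives at $p_2$ and continues from $q_2$. Let $W$ be the resulting digraph. A *route* is a path in $W$ from the left end of a segment to the right end of the same segment.

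**Claim** If $\Gamma$ is linked, then $W$ has $K$ pairwise arc-disjoint routes. Otherwise it does not have two.

In the first case we follow the segments. For the second, suppose there are two arc-disjoint routes. They belong to different segments, since otherwise they would share their first arc. After shrinking each copy of $\Gamma$ to its crossing point, the routes become graphs of continuous functions on $[0,2K]$ that meet only at crossings. Their vertical order at $\xi=0$ differs from that at $\xi=2K$, so it changes at some crossing. There both routes continue straight on, and their parts inside this copy show that $\Gamma$ is linked. This proves the claim.

Let $H$ consist of $N$ disjoint copies of $W$ and new nodes $s_i,t_i$, for $i=1,\dots,K$. In every copy, add an arc from $s_i$ to the left end of segment $i$ and an arc from its right end to $t_i$. An $s_i$-$t_i$-path in $H$ is then a route in a single copy, extended by two arcs.

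Construct $G$ by Proposition 3.4. The arcs of $H$ get capacity 1 and all other arcs get capacity $N(K+1)$. This network has $m=\Theta(hK^3\log K)$ arcs. By the claim and the proposition,

$$
\begin{aligned}
NK\le\mathrm{OPT}&\le N(K+1) &&\text{if $\Gamma$ is linked,}\\
\mathrm{OPT}&\le 2N &&\text{otherwise.}
\end{aligned} \tag{3}
$$

For (i), let $\Gamma$ be a single arc from $p_1=p_2$ to $q_1=q_2$. It is not linked, so $\mathrm{OPT}\le2N$. On the other hand, each arc of $H$ lies on at most two of the $NK$ paths that follow a segment. Sending $1/2$ along each of their lifts shows $F^*\ge NK/2$. The gap is thus at least $K/4=\Omega((m/\log m)^{1/3})$.

For (ii), let $K$ be the least power of two with $K\ge h^{\lceil1/\epsilon\rceil}$. The network has size polynomial in $h$, and $m=O(K^{3+\epsilon}\log K)$. Hence $m^{1/3-\epsilon}\le K/4$ once $h$ is large enough. By (3), an $m^{1/3-\epsilon}$-approximation algorithm returns more than $2N$ paths if and only if $\Gamma$ is linked. Its output has polynomial size, so it decides an NP-complete problem in polynomial time.

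Finally, consider a randomized algorithm that attains this ratio in expectation or with constant probability. If $\Gamma$ is linked, it returns more than $2N$ paths with probability $\Omega(1/K)$. Its output can be checked, so repeating it gives $\mathrm{NP}=\mathrm{RP}$. □

## 4 Approximating the integral max-1FP in arbitrary networks

This section shows that the exponent in Theorem 3.1 is best possible.

**Theorem 4.1** *The integral max-1FP in arbitrary networks has integrality gap $O((m\log m)^{1/3})$ and a deterministic $O((m\log m)^{1/3})$-approximation algorithm whose running time is polynomial in input plus output size.*

Throughout, $x$ is a one-flow of value $F$, and $L:=\lceil\log n\rceil+1\ge2$. We round $x$ in two ways. The first is effective for large $F$. Bounds of this type are known for packing programs (Srinivasan 1999; Baveja and Srinivasan 2000), and we include a short proof.

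**Lemma 4.2** *An integral one-flow of value at least $\min\{F/6,\ F^2/(12m)\}$ can be computed from $x$.*

*Proof* Put $p:=\min\{1/3,\,F/(6m)\}$, and select each path $P$ independently with probability $px_P$. Let $X$ be the number of selected paths, and let $X_a$ be the number of those that contain $a$. Write $k=u(a)\ge1$. The overload $(X_a-k)^+$ is at most $\binom{X_a}{k+1}$, and

$$
\mathbb E\binom{X_a}{k+1}\le\frac{(pk)^{k+1}}{(k+1)!}\le p^{k+1}\mathrm e^{k}=\mathrm ep^2(\mathrm ep)^{k-1}\le3p^2 .
$$

Thus $Z:=X-\sum_a(X_a-u(a))^+$ has expectation at least $pF-3p^2m\ge pF/2$.

Conditional expectations of $Z$ can be evaluated exactly, since the distribution of each $X_a$ can be computed by dynamic programming. Deciding on the paths one at a time, we therefore find a selection with $Z\ge pF/2$. Removing paths from overloaded arcs leaves a feasible set of at least $Z$ paths. □

The second method yields $\Omega(\sqrt{F/L})$ paths, independently of $m$. As in Sect. 2 we distinguish paths by their exits, but we must now keep each path from returning to its own prefix. For this purpose we use detours that move forward along a fixed path.

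Given distinct nodes $v_0,\dots,v_r$, an *ear* is a $v_i$-$v_j$-path with $i<j$ that has no inner node among $v_0,\dots,v_r$. Packing ears is a triangle-cast problem. The next lemma is an integral form of the logarithmic bound of Chekuri et al. (2015), proved by a standard divide-and-conquer argument.

**Lemma 4.3** *Suppose we are given ears with positive weights summing to $Y$. Let $\lambda(a)$ be the total weight of those that contain the arc $a$. Then one can compute at least $Y/L$ ears, repetitions allowed, that put load at most $\lceil\lambda(a)\rceil$ on every arc $a$.*

*Proof* Split each $v_i$ into a node $v_i^+$ that keeps its outgoing arcs and a node $v_i^-$ that keeps its incoming arcs. We recursively process pairs $(I,\mathcal E)$, where $I$ is an interval of indices and $\mathcal E$ is a set of given ears with both end indices in $I$. Initially $I=\{0,\dots,r\}$ and $\mathcal E$ contains all given ears. We stop if $\mathcal E$ is empty, which is always the case when $|I|=1$.

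Otherwise, divide $I$ into a lower half $I'$ and an upper half $I''$. Consider the union of the ears in $\mathcal E$ with capacities $\lceil\lambda(a)\rceil$. In this network, compute an integral maximum flow from the nodes $v_i^+$ with $i\in I'$ to the nodes $v_j^-$ with $j\in I''$. Let $\varphi$ be its value, and let $S$ be the source side of a minimum cut. Up to cycles, the flow decomposes into $\varphi$ ears.

Discard all members of $\mathcal E$ that use an arc leaving $S$. Their total weight is at most $\varphi$, and they include every member that leads from $I'$ to $I''$. A remaining ear with both ends in $I'$ starts in $S$ and so lies inside $S$. A remaining ear with both ends in $I''$ ends outside $S$ and so has no node in $S$. We recurse on these two families, with intervals $I'$ and $I''$.

Every given ear is eventually discarded, so the values of all computed flows sum to at least $Y$. Flows are computed on at most $L$ levels of the recursion, and the networks on one level are pairwise disjoint. We return the ears found on the best level. □

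If ears are used to reroute paths, the resulting paths may coincide. The key observation is that this is useful as well. When loads are bounded by rounded-up flow values, a path that occurs twice has more than one unit of flow on each of its arcs. It can then be selected without any rounding at all.

For a nonnegative weighting $y$ of $\mathcal P$, we write $y(a)=\sum_{P\ni a}y_P$ as before.

**Lemma 4.4** *Let $q\ge1$ be an integer, and let $Q$ be a path that starts in $s$ and avoids $t$. Let $B$ be a set of paths of the form $Q'a$, where $Q'$ is an initial segment of $Q$. Let $y$ and $z$ be one-flows, each of value at least $qL$, such that*

- *$y(a)+z(a)\le u(a)$ for all $a\in A$,*
- *every path in the support of $y$ begins with a member of $B$, and*
- *every path in the support of $z$ begins with $Q$.*

*Then one can compute one of the following:*

(i) *an integral one-flow of value $q$;*

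(ii) *an $s$-$t$-path that begins with a member of $B$ and has $y(a)+z(a)>1$ on each of its arcs.*

*Proof* Let $v_0=s,\dots,v_{r-1}$ be the nodes of $Q$, and put $v_r:=t$.

We first round $z$. The parts of its paths that follow $Q$ form a $v_{r-1}$-$t$-flow of value at least $qL\ge2q$ that avoids $v_0,\dots,v_{r-2}$. In the union of these parts, with capacities $\lceil z(a)\rceil$, compute an integral flow of value $2q$. Decompose it into paths and put $Q$ in front of each. Since $z(a)\ge2q$ on $Q$, we obtain $2q$ paths from $s$ to $t$, possibly with repetitions, with load at most $\lceil z(a)\rceil\le u(a)$.

If $q$ of these paths are distinct, we have (i). Otherwise, delete one copy of each distinct path. This lowers the load on every used arc by at least 1. We can therefore keep $q$ paths $C_1,\dots,C_q$, each beginning with $Q$, with load at most $\lfloor z(a)\rfloor$.

Next we round $y$. Consider a path $P$ in its support that begins with $Q'a\in B$, where $Q'$ ends in $v_i$. Follow $P$ from $v_i$ to its next node among $v_0,\dots,v_r$. This node has an index larger than $i$, because $P$ is simple and has already visited $v_0,\dots,v_i$. We obtain an ear with first arc $a$ and give it weight $y_P$.

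Lemma 4.3 now yields ears $E_1,\dots,E_q$ with load at most $\lceil y(a)\rceil$. They use only arcs of the weighted ears. In a weighted ear, an arc that leaves one of the nodes $v_i$ is the first arc. Hence, if $E_k$ starts in $v_i$, the segment of $Q$ up to $v_i$ followed by the first arc of $E_k$ is a member of $B$.

For each $k$, with $E_k$ leading from $v_i$ to $v_j$, replace the part of $C_k$ between $v_i$ and $v_j$ by $E_k$. After leaving $v_i$, this walk never returns to $v_0,\dots,v_i$. Deleting cycles from the part that follows the first arc of $E_k$ thus gives an $s$-$t$-path $P_k$ that begins with a member of $B$. The load of $P_1,\dots,P_q$ on an arc $a$ is at most

$$\lceil y(a)\rceil+\lfloor z(a)\rfloor\le\lceil y(a)+z(a)\rceil\le u(a).$$

If these paths are distinct, we have (i). Otherwise some path occurs twice. Then $\lceil y(a)+z(a)\rceil\ge2$ on each of its arcs, and we have (ii). □

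**Proposition 4.5** *If $q\ge1$ is an integer with $9q^2L\le F$, then an integral one-flow of value $q$ can be computed from $x$.*

*Proof* Define heavy prefixes and exits with respect to the threshold $M:=3qL<F$. Partition the nodes of the tree of heavy prefixes into downward chains, each ending in a leaf.

Fix a chain, and list the exits attached to its nodes in order of non-increasing length. Cut this list into consecutive *blocks* $B_1,\dots,B_b$, closing a block as soon as its total weight exceeds $M$. Each exit has weight at most $M$. Hence every block has weight in $(M,2M]$, and the unused end of the list has weight at most $M$.

The exits attached to the leaf come first in the list. Their total weight is the weight of the leaf, which exceeds $M$. Thus $b\ge1$, and all exits in $B_1$ are attached to the leaf. The whole list has weight at most $2Mb+M\le3Mb$. By Observation 2.2 the weights of all exits sum to $F$, so the number of blocks over all chains is at least

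$$\frac F{3M}=\frac F{9qL}\ge q .$$

For a block $B=B_j$, let $Q_B$ be the heavy prefix to which its first exit is attached. Define $B^+:=B_{j-1}$ if $j\ge2$, and $B^+:=B_1$ if $j=1$. By the order of the list, every exit in $B$ is attached to an initial segment of $Q_B$, and every exit in $B^+$ begins with $Q_B$.

Let $y_B$ be the restriction of $x/3$ to the paths whose exit lies in $B$. Let $z_B$ be its restriction to the paths whose exit lies in $B^+$. Both have value greater than $M/3=qL$. Each block serves as $B^+$ for at most two blocks $B$, so

$$\sum_B\bigl(y_B(a)+z_B(a)\bigr)\le x(a)\le u(a)\qquad\text{for all }a\in A. \tag{4}$$

Apply Lemma 4.4 to $Q_B$, $B$, $y_B$, and $z_B$, for every block $B$. If outcome (i) occurs for some block, we are done. Otherwise we get a path $P_B$ for each block, and these paths are distinct because they begin with different exits. If $P_B$ contains an arc $a$, then $B$ contributes more than 1 to the left-hand side of (4). So at most $u(a)$ of the paths contain $a$, and any $q$ of them form the required one-flow. □

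*Proof of Theorem 4.1* Given $x$, we return the best of three solutions: a single $s$-$t$-path, the solution from Lemma 4.2, and the solution from Proposition 4.5 for $q=\lfloor\sqrt{F/(9L)}\rfloor$, provided that $q\ge1$. Let $F'$ be its value. Then $F'\ge\max\{1,q\}\ge\frac16\sqrt{F/L}$, and therefore

$$\frac F{F'}\le6\sqrt{FL}\qquad\text{and}\qquad\frac F{F'}\le\max\Bigl\{6,\ \frac{12m}F\Bigr\}.$$

If $F\ge2m$, the ratio is at most 6. Otherwise, multiplying the square of the first bound by the second gives $(F/F')^3\le432\,mL$. In both cases $F/F'\le8(mL)^{1/3}$.

We have $L=O(\log m)$ because $n\le2m$. Choosing $x$ to satisfy (1) gives the approximation algorithm, and choosing an optimal $x$ gives the bound on the integrality gap. □

Two questions remain open. In acyclic networks, the worst-case integrality gap lies between $11/10$ and 2, and its exact value is unknown. In arbitrary networks, the bounds on the gap in Theorems 3.1 and 4.1 differ by a factor of order $(\log m)^{2/3}$.

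## References

Baveja A, Srinivasan A (2000) Approximation algorithms for disjoint paths and related routing and packing problems. Math Oper Res 25:255–280

Chekuri C, Kamath S, Kannan S, Viswanath P (2015) Delay-constrained unicast and the triangle-cast problem. In: Proceedings of the IEEE international symposium on information theory

Ford LR, Fulkerson DR (1956) Maximal flow through a network. Can J Math 8:399–404

Fortune S, Hopcroft J, Wyllie J (1980) The directed subgraph homeomorphism problem. Theor Comput Sci 10:111–121

Garg N, Vazirani VV, Yannakakis M (1997) Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica 18:3–20

Guruswami V, Khanna S, Rajaraman R, Shepherd B, Yannakakis M (1999) Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. In: Proceedings of the 31st annual ACM symposium on theory of computing, pp 19–28

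Martens M (2007) Path-constrained network flows. PhD thesis, Universität Dortmund

Martens M, Skutella M (2009) Flows with unit path capacities and related packing and covering problems. J Comb Optim 18:272–293

Plotkin SA, Shmoys DB, Tardos E (1995) Fast approximation algorithms for fractional packing and covering problems. Math Oper Res 20:257–301

Srinivasan A (1999) Improved approximation guarantees for packing and covering integer programs. SIAM J Comput 29:648–670
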